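# The Modified Optimal Velocity Model: A Sharp Threshold between Non-Oscillatory Flow and Growing Jams for Short Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable platoon may still respond badly when its leader brakes. In this paper, we study how far guarantees of non-oscillatory convergence can be taken for the non-linear Modified Optimal Velocity Model (MOVM), started from uniform flow. Suppose that the sensitivity $a$ and the reaction delay $\tau$ satisfy $a\tau\le\alpha_*=2(\sqrt2-1)e^{\sqrt2-2}\approx0.461$. We obtain an explicit threshold $k_*$ for the slope of the optimal velocity function. If the slope never exceeds $k_*$, then no vehicle, in a platoon of any length, leaves the range of the leader's velocities. For every larger bound on the slope, we construct a rounded piecewise-linear optimal velocity function for which this fails on a macroscopic scale. The leader of a widely spaced platoon slows to a small positive velocity and never stops. Its followers nevertheless stop, up to exponentially small velocities, and the number of stopped vehicles grows linearly with time. This happens even in string stable platoons, and even without delay. Finally, for $\alpha_*<a\tau<\pi/2$, we show by example that a real rightmost characteristic root at every headway no longer prevents overshoot.

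## I. Introduction

Longitudinal controllers for self-driven vehicles must do more than stabilize a platoon. When the lead vehicle slows down, its followers should not slow down further than it does, nor come closer than the new equilibrium requires. Reaction delays make such guarantees hard to obtain.

Kamath, Jagannathan and Raina [1] studied these issues for the MOVM, the open-road version of the delayed optimal velocity model [2], [3]. They found its region of local stability, and linked traffic jams to the Hopf bifurcation on the boundary of that region. They also proposed a condition for non-oscillatory convergence, based on the characteristic equation of one pair of vehicles. String stability was left open.

In this paper, we ask for the best condition of this kind that holds for the non-linear model, for large maneuvers and for every platoon length. We find it for short delays. It differs from the condition in [1], which turns out to be neither necessary nor sufficient.

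Our main result concerns what happens just beyond this condition. One might expect a small overshoot that fades along the platoon, because the platoon is still string stable there. We show that the overshoots can instead accumulate. Each vehicle halts slightly too close to its predecessor, and must wait for the gap to reopen. The waiting times add up, and the resulting jam grows without bound.

### A. Related work on overshoot and jams

Non-oscillation conditions for delayed car following go back to Herman *et al.* [4]. The derivation in [1] has since been used to set communication delay budgets [5]. For linear platoons, a non-negative impulse response is a known means of avoiding collisions [6]. Two of our tools are also known. Factoring a quasi-polynomial at a multiple real root is the method of multiplicity-induced dominancy [7]; see [8] for a recent application to non-overshooting control. Comparison through a positive fundamental solution is standard in non-oscillation theory [9].

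The closest non-linear results concern macroscopic limits. Without delay, Forcadel and Salazar [10] obtained a comparison principle and a first-order limit under the assumption $a\ge4\sup V'$, where $V$ is the optimal velocity function. Firozaly [11] did the same for a first-order delayed model when $\tau\sup V'<1/e$. He also gave a counterexample at $\tau V'=\pi/4$, where that model is string unstable. Our example leaves no gap to the sufficient condition, which reduces to $a\ge4\sup V'$ when $\tau=0$.

On a ring road, jams can coexist with stable uniform flow [12], in models whose uniform flow is unstable at other headways. A rigorous construction of stop-and-go waves appears in [13]. On an open road, Berg and Woods [14] observed growing plateaus numerically. Our jam front is analogous to the undercompressive shocks of diffusive-dispersive conservation laws [15]. We know of no earlier proof that such jams begin exactly at the non-oscillation threshold.

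### B. Our contributions

All results concern platoons that start from uniform flow.

1. For $a\tau\le\alpha_*$, we prove that the non-linear MOVM is free of overshoot if and only if $\sup V'\le k_*(a,\tau)$, with $k_*$ given by (7). Sufficiency also holds for unequal delays (Theorem 1).
2. In the same range of delays, and for every $k\in(k_*,a]$, we construct an optimal velocity function of maximal slope $k$ that produces a linearly growing jam behind a leader that never stops (Theorem 2). The initial headway is large and the leader's final velocity is small.
3. We show that these platoons are string stable in the $L^2$ sense, for disturbances of any size, if $k\le a/2$. This leaves a non-empty range, because $k_*<0.373a$.
4. For every $a\tau\in(\alpha_*,\pi/2)$, we construct an example that overshoots although its rightmost characteristic root is real at every headway (Theorem 3). Hence $\alpha_*$ is the exact limit of validity of the root test.

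Section II sets up the model, and Section III introduces the critical slope. Section IV treats slopes below it, Section V treats string stability, and Section VI constructs the jam. Section VII deals with longer delays, and Section VIII concludes.

## II. Models

### A. The setting

Vehicles $0,1,2,\dots$ travel on a single lane, with vehicle $0$ in the lead. Vehicle $i$ has position $x_i$ and headway $y_i=x_{i-1}-x_i$. Each vehicle is influenced only by those ahead, so every finite platoon is included.

An Optimal Velocity Function (OVF) is a bounded, non-decreasing, continuously differentiable map $V:\mathbb R\to[0,\infty)$. For $t\le0$ the flow is uniform, with $y_i=\bar y$ and $\dot x_i=\bar v=V(\bar y)$. For $t>0$ the leader's velocity is prescribed, bounded and piecewise continuous. A vehicle *overshoots* if its velocity leaves the interval $[\inf\dot x_0,\sup\dot x_0]$.

### B. The MOVM

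The followers obey
$$\ddot x_i(t)=a\big(V(y_i(t-\tau_i))-\dot x_i(t-\tau_i)\big),\qquad i\ge1.\tag{1}$$
In [1], the model is written in terms of headways and relative velocities. The two forms are equivalent for equal delays. For unequal delays, the form in [1] evaluates the predecessor's velocity at $t-\tau_i$, whereas differencing (1) gives $t-\tau_{i-1}$. We work with (1).

In both forms, a vehicle with delay $\tau$, at a headway where $V'=k$, has the characteristic function
$$\Delta_k(\lambda)=\lambda^2+a(\lambda+k)e^{-\lambda\tau}.\tag{2}$$
The slope $k$ is denoted by $\tilde d$ in [1]. For $k>0$, all roots have negative real part if and only if $\tau<\tau_{cr}=\chi^{-1}\tan^{-1}(\chi/k)$, where $\chi^2=a(a+\sqrt{a^2+4k^2})/2$ [1, Section V].

### C. Response kernels

A hat denotes the Laplace transform, and $j=\sqrt{-1}$. We write $z^\pm=\max(\pm z,0)$. Convolutions are over $\mathbb R$, and kernels vanish for $t<0$. We use the basic theory of linear retarded equations [16]: each right half-plane contains finitely many roots, these vary continuously with the parameters, and their residues give the asymptotics of the kernels.

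Assume $a\tau<\pi/2$. Let $X(0)=1$ and $\dot X(t)=-aX(t-\tau)$ for $t>0$, and put $K(t)=aX(t-\tau)$. Both kernels decay exponentially, and $\int K=1$. With $w_i=V(y_i)$ and $\tau=\tau_i$, equation (1) becomes
$$\dot x_i=K*w_i=w_i-X*\dot w_i.\tag{3}$$

We need two estimates for $a\tau\le1/2$. For $t>\tau$ we have $\dot X(t)=-aX(t)-a^2\int_{t-2\tau}^{t-\tau}X$. Halanay's inequality therefore gives constants $C\ge1$ and $\nu>0$, independent of $\tau$, such that
$$\int_t^\infty|K|\le Ce^{-\nu t}\quad(t\ge0),\qquad \|X\|_{L^1}\le C/a.\tag{4}$$
Also, $|\hat X(j\omega)|^{-2}=a^2+\omega^2-2a\omega\sin\omega\tau\ge a^2$. By Plancherel's theorem and causality, every $z$ that vanishes for $t<0$ satisfies
$$\|X*z\|_{L^2(0,t)}\le a^{-1}\|z\|_{L^2(0,t)}.\tag{5}$$

Finally, we define $g_k$ and $E_k$ by
$$\hat g_k=\frac{k\hat K}{\lambda+k\hat K}=\frac{ake^{-\lambda\tau}}{\Delta_k},\qquad \hat E_k=\frac1{\lambda+k\hat K}=\frac{1-\hat g_k}{\lambda}.\tag{6}$$
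In the linearized model, $g_k$ maps the velocity of a vehicle to that of its follower. The function $E_k(t)=1-\int_0^tg_k$ is their relative velocity after a unit step.

## III. The critical slope

In this section, we assume $a\tau\le\alpha_*$ and locate the slope at which the rightmost root of (2) ceases to be real.

The function $\theta(2-\theta)e^{-\theta}$ increases on $[0,2-\sqrt2]$ from $0$ to its global maximum $\alpha_*$. We may therefore define $\theta\in[0,2-\sqrt2]$, $\sigma$ and $k_*$ by
$$\theta(2-\theta)e^{-\theta}=a\tau,\qquad \sigma=\frac{ae^\theta}{2-\theta},\qquad k_*(a,\tau)=a\,\frac{(1-\theta)e^\theta}{(2-\theta)^2}.\tag{7}$$
Then $\sigma\tau=\theta$. The logarithmic derivative of $k_*/a$ with respect to $\theta$ is $(\theta^2-4\theta+2)/((1-\theta)(2-\theta))$. Hence $k_*/a$ increases with $a\tau$, from $1/4$ to $(\sqrt2-1)e^{2-\sqrt2}/2\approx0.372$.

Let $f(t)=\sigma(2-\sigma t)$ on $[0,\tau]$, and $f=0$ elsewhere. Integrating by parts twice, we obtain
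$$\Delta_{k_*}(\lambda-\sigma)=(\lambda-\sigma)^2+\big(\sigma(2-\theta)\lambda-\sigma^2\big)e^{-\lambda\tau}=\lambda^2\big(1-\hat f(\lambda)\big).\tag{8}$$
Here $f\ge0$ and $\int f=2\theta-\theta^2/2\le1$. So $-\sigma$ is a multiple root, and all other roots lie strictly to its left.

Write $g=g_{k_*}$ and $E=E_{k_*}$. Expanding $1/(1-\hat f)$ in a geometric series gives
$$e^{\sigma t}g(t+\tau)=ak_*\sum_{n\ge0}\big(t^+*f^{*n}\big)(t)\ge0.$$
From (6), $\int g=1$ and $\int tg=1/k_*$. Thus $E(t)=\int_t^\infty g\ge0$ for $t\ge0$. For $0<\mu<\sigma$, equations (6) and (8) yield
$$\infty>\hat g(-\mu)\ge\frac{ak_*}{(\sigma-\mu)^2},\qquad \hat E(-\mu)=\frac{\hat g(-\mu)-1}{\mu}.\tag{9}$$

Next, let $0<k<k_*$. Then $\Delta_k=\Delta_{k_*}\cdot\big(1-(1-k/k_*)\hat g\big)$. By (9), the last factor has a zero in $(-\sigma,0)$. This is the rightmost root, because $\hat g$ decreases on $(-\sigma,\infty)$ and $|\hat g(\lambda)|<\hat g(\operatorname{Re}\lambda)$ for non-real $\lambda$ with $\operatorname{Re}\lambda>-\sigma$.

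Lastly, let $k$ be slightly larger than $k_*$. The rightmost roots are close to $-\sigma$. Writing them as $\lambda-\sigma$, we have
$$\lambda^2\big(1-\hat f(\lambda)\big)=-a(k-k_*)e^{\theta-\lambda\tau}.$$
If $\int f<1$, the two small solutions are non-real. If $\int f=1$, the left side is asymptotic to a positive multiple of $\lambda^3$, so two non-real solutions lie to the right of the real one. In both cases a simple non-real pair dominates. The numerator of $\hat g_k$ has no zeros, so this pair contributes to $E_k$, which therefore changes sign.

We collect these facts.

**Lemma 1.** *Let $a\tau\le\alpha_*$. Then $g\ge0$ and $E\ge0$. The rightmost root of $\Delta_k$ is real for $0<k\le k_*$. For $k$ slightly larger than $k_*$, the rightmost roots are non-real and $E_k$ changes sign.*

## IV. The low-slope regime

We now carry Lemma 1 over to the non-linear platoon. We begin with a comparison argument that is also needed in Section VI.

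Let $q$ and $\gamma$ vanish before a time $t'$, and suppose that
$$\dot q=K*\big(\gamma(p-q)\big).\tag{10}$$
Assume that $0\le\gamma\le k_*$ and $p\le M$ on $[t',t'']$, where $M\ge0$. Adding $k_*K*q$ to both sides and using (6), we find
$$q=g*\Big(\frac{\gamma}{k_*}\,p+\Big(1-\frac\gamma{k_*}\Big)q\Big).$$
Since $g$ is a probability density, $(q-M)^+\le g*(q-M)^+$ up to time $t''$. Gronwall's inequality gives $q\le M$ there. Lower bounds follow in the same way.

**Lemma 2.** *Let $a\tau\le\alpha_*$, and let (10) hold with $q=\gamma=0$ before $t'$. Suppose that, on $[t',t'']$, we have $0\le\gamma\le k_*$ and $p$ stays in a compact interval containing $0$. Then $q$ stays in that interval on $[t',t'']$.*

Now suppose that $a\tau_i\le\alpha_*$ and $\sup V'\le k_*(a,\tau_i)$ for all $i$. Differentiating (3) gives (10), with $q=\dot x_i-\bar v$, $p=\dot x_{i-1}-\bar v$ and $\gamma=V'(y_i)$ for $t\ge0$. By induction on $i$, no vehicle overshoots.

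To bound the headways, take $y_{\min}\le\bar y$ with $V(y_{\min})\le\inf\dot x_0$. Put $u=y_i-y_{\min}$, and write $V(y_i)-V(y_{\min})=\gamma u$ with $0\le\gamma\le k_*$. Then $\dot u=p-K*(\gamma u)$, where $p=\dot x_{i-1}-V(y_{\min})\ge0$. It follows that
$$u=E*p+g*\big((1-\gamma/k_*)u\big).$$
Indeed, this holds for the constant past because $\int E=1/k_*$, and for the deviations from it by (6). Thus $u^-\le g*u^-$, with $u^-=0$ for $t\le0$, and so $u\ge0$. Upper bounds are symmetric.

Suppose also that the leader reaches a final velocity $V(y^*)$ in finite time, while staying between $\bar v$ and $V(y^*)$. Each $\dot x_i-V(y^*)$ then has one sign. The headways are bounded, so these functions are integrable on $[0,\infty)$, by induction. Hence $y_i$ converges. By (3), so does $\dot x_i$, and its limit must be $V(y^*)$.

Conversely, suppose that $\sup V'>k_*(a,\tau_1)$. Since $V$ is bounded and $V'$ is continuous, we can choose $\bar y$ so that $k=V'(\bar y)$ is only slightly larger than $k_*$. Let the leader's velocity drop by $\zeta$ at time $0$. As $\zeta\to0$, we have $\dot x_1=\bar v-\zeta+\zeta E_k+o(\zeta)$ on bounded intervals of positive time. By Lemma 1, vehicle $1$ overshoots. We have proved the following.

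**Theorem 1.** *Let $a\tau_i\le\alpha_*$ for all $i$.*

*(i) If $\sup V'\le k_*(a,\tau_i)$ for all $i$, then no vehicle overshoots, whatever the leader does. The headways stay in every interval $[y_{\min},y_{\max}]$ that contains $\bar y$ and satisfies $V(y_{\min})\le\dot x_0\le V(y_{\max})$ at all times. If the leader moves monotonically to a new equilibrium velocity in finite time, then every vehicle converges to that velocity.*

*(ii) If $\sup V'>k_*(a,\tau_1)$, then vehicle $1$ overshoots for some initial uniform flow and all sufficiently small step decreases of the leader's velocity.*

For a common delay, Lemma 1 shows that the condition in (i) is equivalent to a *root test*: the rightmost root of (2) is real at every headway.

## V. String stability

Before constructing the jam, we show that string stability extends well beyond $k_*$. The argument is an energy estimate of Popov type.

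Let $a\tau_i\le1/2$ and $\sup V'\le k$. Put $p=\dot x_{i-1}-\bar v$ and $q=\dot x_i-\bar v$. Since $p=q+\dot y_i$, equation (3) gives
$$p^2-q^2=\dot y_i^2+2\big(V(y_i)-\bar v\big)\dot y_i-2\dot y_i\,(X*\dot w_i).$$
The middle term integrates to $2\int_{\bar y}^{y_i(t)}(V-\bar v)\ge0$. We bound the last term using (5) and $|\dot w_i|\le k|\dot y_i|$. This yields $\int_0^t(p^2-q^2)\ge(1-2k/a)\int_0^t\dot y_i^2$.

If $0<k\le a/2$, then also $a\le\chi<1.1a$. Hence $\tau_{cr}>\tan^{-1}(2)/(1.1a)>1/a$.

**Lemma 3.** *Let $a\tau_i\le1/2$ for all $i$, and let $\sup V'\le a/2$. Then, for every initial uniform flow, every leader, every $i\ge1$ and every $t>0$,*
$$\int_0^t(\dot x_i-\bar v)^2\le\int_0^t(\dot x_{i-1}-\bar v)^2.$$
*Moreover, at every headway with $V'>0$, each delay is less than half the critical delay.*

## VI. The high-slope regime

We now show that a slope above $k_*$ allows a growing jam. Fix a compact set of delays $\mathcal T\subset[0,\alpha_*/a]$ and a slope $k$ such that
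$$k_*(a,\tau)<k\le a\qquad\text{for all }\tau\in\mathcal T.\tag{11}$$
We choose the unit of length so that the top velocity is $1$. For a standstill headway $b$ and $0<\delta\le1/k$, define
$$R(u)=\min(1,ku^+),\qquad V_\delta(y)=\frac1\delta\int_0^\delta R(y-b-z)\,dz.\tag{12}$$
Thus $V_\delta$ is the familiar piecewise-linear range policy [17] with rounded corners. It is an OVF with maximal slope $k$. It vanishes exactly for $y\le b$, and it equals $1$ for $y\ge b'=b+1/k+\delta$.

The construction has three steps.

*Step 1:* A vehicle that approaches a standing obstacle ends up closer than the standstill headway.

*Step 2:* It still gets too close when the obstacle creeps forward.

*Step 3:* In a platoon, each vehicle serves as the obstacle for the next, and vehicles join the jam faster than they leave it.

### A. Approaching a standing obstacle

Fix $\tau\in\mathcal T$ and consider the unrounded ramp. Let $u$ be the headway minus $b$, so that
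$$\dot u=-K*w,\qquad w=R(u),\qquad u(t)=1/k-t\quad(t\le0).\tag{13}$$
Our aim is to show that $u$ has a strictly negative limit.

We first bound $u$ from above. By (3), $w=-\dot u+X*\dot w$. Multiplying by $-\dot u$ and using (5), we obtain
$$\int_{u(t)}^{1/k}R=-\int_0^tw\dot u\ge\Big(1-\frac ka\Big)\int_0^t\dot u^2\ge0.$$
Hence $u(t)\le1/k$ for all $t\ge0$.

Next, define $P(t)=u(t)+\dot u(t+\tau)/a$. Since $\ddot u(t+\tau)=-a(w(t)+\dot u(t))$, we have $\dot P=-w\le0$. By (4), $|P-u|\le C/a$. So $w=0$ whenever $P<-C/a$, and $P$ is bounded below. It follows that $w$ is integrable on $[0,\infty)$, that $\dot u\to0$, and that $u$ and $P$ have a common limit $u_\infty\le0$.

Suppose, for a contradiction, that $u_\infty=0$. Then
$$P(t)=\int_t^\infty w\ge0.\tag{14}$$
We compare the ramp with the line of critical slope. Put $F=k_*u-R(u)$ and $t_*=1/k-1/k_*<0$. The upper bound on $u$ gives
$$F(t)=k_*(t_*-t)\quad(t\le t_*),\qquad F(t)\le0\quad(t\ge t_*),\qquad F^-(t)\ge\Big(1-\frac{k_*}k\Big)w(t)\quad(t\ge0).\tag{15}$$
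Thus $F$ changes sign exactly once. We show that this is incompatible with the multiple root in (8).

The function $u$ solves $\ddot u(t+\tau)+a\dot u(t)+ak_*u(t)=aF(t)$, and so does $g*F/k_*$. The two agree for $t\le0$, because $\int g=1$ and $\int tg=1/k_*$. Hence $u=g*F/k_*$. By (6), $k_*E(t)=g(t)+\dot g(t+\tau)/a$, and so $P=E*F$. Equivalently,
$$P+E*F^-=E*F^+,$$
where all terms are non-negative.

For $0<\mu<\sigma$, we multiply this identity by $e^{\mu(t-t_*)}$ and integrate over $\mathbb R$. The right side is finite by (9) and (15). Tonelli's theorem and (14) then give
$$\frac1\mu\int e^{\mu(t-t_*)}w(t)\,dt=\hat E(-\mu)\,\Phi(\mu),\qquad \Phi(\mu)=\int e^{\mu(t-t_*)}F(t)\,dt.\tag{16}$$
In particular, $\Phi(\mu)\ge0$. Letting $\mu\uparrow\sigma$, monotone convergence shows that $\int e^{\sigma t}F^-<\infty$ and $\Phi(\sigma)\ge0$. By the last part of (15), the left side of (16) stays bounded as $\mu\uparrow\sigma$.

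On the other hand, $e^{\mu(t-t_*)}-e^{\sigma(t-t_*)}$ has a non-negative product with $F(t)$ for every $t$. Keeping only $t<t_*$, we obtain
$$\Phi(\mu)\ge\Phi(\mu)-\Phi(\sigma)\ge k_*(\mu^{-2}-\sigma^{-2}).$$
By (9), the right side of (16) therefore grows at least like $(\sigma-\mu)^{-1}$. This is a contradiction.

**Lemma 4.** *Under (11), the solution of (13) converges to a limit $u_\infty<0$.*

For instance, let $\tau=0$ and $a=2k$. Then $u=k^{-1}e^{-kt}\cos kt$ from time $0$ until its first zero, and $u_\infty=-e^{-\pi/2}/(2k)$.

### B. Approaching a creeping obstacle

We now use the OVF $V_\delta$. Let $t_i$ be the first time at which $y_i$ falls to $b'$. Until then, $w_i=\dot x_i=1$. Given a time $s_i\ge t_i$, we split the velocity as
$$\dot x_i=B_i+Z_i,\qquad B_i=K*\big(w_i\mathbf 1_{t\le s_i}\big),\qquad Z_i=K*\big(w_i\mathbf 1_{t>s_i}\big).$$
Here $B_i$ is the motion left over from the approach, while $Z_i$ comes from restarting. By (4),
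$$|B_i(t)|\le Ce^{-\nu(t-s_i)}\qquad(t\ge s_i).\tag{17}$$

Fix $\tau\in\mathcal T$. By Lemma 4, the solution of (13) is eventually negative, after which $\dot u$ decays exponentially. So there is an $S>0$ such that
$$u(S)+\int_S^\infty\big|K*(w\mathbf 1_{t\le S})\big|<0.$$
The left side depends only on $K$ and on the solution over $[0,S]$. The kernel $K$ is continuous in $\tau$ in the norm of $L^1((1+t)dt)$, by continuity on bounded intervals and (4). Also, $|V_\delta(b+u)-R(u)|\le k\delta$. By Gronwall's inequality, the strict inequality therefore survives a small change of $\tau$, a small rounding $\delta$ and a small velocity of the obstacle. Covering $\mathcal T$ by finitely many such neighborhoods gives uniform constants.

**Lemma 5.** *Under (11), there are $\delta_0,D,T>0$ and $\eta\in(0,1/2]$ with the following property. Let $\delta\le\delta_0$, $\tau_i\in\mathcal T$ and $t_i<\infty$, and suppose that $|\dot x_{i-1}|\le\eta$ on $[t_i,\infty)$. Then, for some $s_i\in[t_i,t_i+T]$,*
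$$y_i(s_i)+\int_{s_i}^\infty|B_i|\le b-3D.\tag{18}$$

### C. The platoon

Fix $\delta\le\delta_0$ and a braking time $T_0\ge0$. Enlarge $T$ so that $T\ge T_0$. Choose $T_1>0$ and then $L$ such that
$$Ce^{-\nu T_1}\le\min(\eta/2,\nu D),\qquad L\ge2C(T+T_1).$$
The platoon starts with velocity $1$ and headway $b'+L$. The leader slows monotonically to a velocity $\varepsilon>0$ during $[0,T_0]$, and keeps that velocity afterwards.

Since $V_\delta'(b)=0$, there is a $\beta>0$ such that $V_\delta(y)\le\beta$ implies $V_\delta'(y)\le a/4$. Recall that $a/4\le k_*$. Put
$$\Theta=\frac D{2\varepsilon},\qquad \varepsilon_i=\varepsilon+2C\sum_{n=1}^ie^{-\nu n\Theta/2}.$$
For all sufficiently small $\varepsilon$, we have
$$2\varepsilon\le\eta/2,\qquad \Theta\ge10L,\qquad (2+C)\varepsilon<\beta,\qquad \sup_i\varepsilon_i\le2\varepsilon.\tag{19}$$

For the leader, we set $t_0=0$ and $s_0=T_0$, with $B_0=0$ and $Z_0=\varepsilon$ after $s_0$. We prove by induction that the times $s_i\in[t_i,t_i+T]$ can be chosen so that
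$$s_i\le\frac{(9i+1)L}2,\qquad Z_i=0\ \text{ on }(s_i,i\Theta],\qquad |Z_i|\le\varepsilon_i\ \text{ on }(s_i,\infty).\tag{20}$$
This holds for $i=0$, where the middle interval is empty. Assume that it holds for $i-1$.

*Arrival.* The headway $y_i$ equals $b'+L$ until $t_{i-1}$. All velocities are at most $C$ in magnitude, so $|\dot y_i|\le2C$. Hence
$$t_i\ge t_{i-1}+T+T_1\ge s_{i-1}+T_1,\qquad y_i(s_{i-1}+T_1)\le b'+2L.$$
From time $s_{i-1}+T_1$ on, (17), (19) and (20) give $|\dot x_{i-1}|\le\eta$. The headway then shrinks at a rate of at least $1/2$ until $t_i$, so $t_i\le s_{i-1}+T_1+4L$.

Lemma 5 now supplies $s_i$. Since $T+T_1\le L/2$, we have $s_i\le s_{i-1}+9L/2$. This is the first part of (20). In particular, $s_i\le5Li$.

*Waiting.* Let $r_i\le\infty$ be the first time after $s_i$ at which $y_i=b$. Between $s_i$ and $r_i$ we have $w_i=0$, and hence $Z_i=0$. For $s_i\le t\le\min(r_i,i\Theta)$, it follows that
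$$y_i(t)\le y_i(s_i)+\int_{s_i}^\infty|B_i|+\int_{s_i}^\infty|B_{i-1}|+\int_{s_i}^t|Z_{i-1}|\le(b-3D)+D+2\varepsilon\Theta=b-D.\tag{21}$$
Here we used (18), the choice of $T_1$, and the fact that $Z_{i-1}$ vanishes until $(i-1)\Theta$. Thus $r_i>i\Theta$, which gives the second part of (20). Moreover, $r_i-s_i\ge i\Theta/2$.

*Restart.* If $r_i=\infty$, there is nothing more to prove. Otherwise, let $W=w_i\mathbf 1_{t>s_i}$. This function is Lipschitz and vanishes until $r_i$. Differentiating $Z_i=K*W$ gives (10), with
$$q=Z_i,\qquad \gamma=V_\delta'(y_i)\mathbf 1_{t\ge r_i},\qquad p=Z_{i-1}+B_{i-1}-B_i.$$
For $t\ge r_i$, (17) and (20) give $|p|\le\varepsilon_{i-1}+2Ce^{-\nu i\Theta/2}=\varepsilon_i$.

As long as $W\le\beta$, we have $\gamma\le a/4$, and Lemma 2 yields $|Z_i|\le\varepsilon_i$. During that time $|\dot W|=\gamma|p-Z_i|\le a\varepsilon$. By (3), (4) and (19),
$$W=Z_i+X*\dot W\le(2+C)\varepsilon<\beta.$$
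So $W$ never reaches $\beta$, and $|Z_i|\le\varepsilon_i$ for all time. This completes the induction.

It remains to exclude collisions. By (3), the displacement of a follower over any interval equals the integral of its $w_i$, minus the increment of $X*w_i$. That increment is at most $2C/a$ in magnitude. Hence no vehicle moves back by more than $2C/a$, and vehicle $i$ advances by at most $2C/a$ over an interval on which $y_i\le b$. Therefore $y_i\ge b-4C/a$ at all times.

Combining (17), (20) and (21), we arrive at our main result.

**Theorem 2.** *Let $\mathcal T\subset[0,\alpha_*/a]$ be compact, and let $k$ satisfy (11). There is a $D>0$ such that the following holds for every sufficiently small $\delta$, every $T_0\ge0$, every sufficiently large $L$ and every sufficiently small $\varepsilon>0$, chosen in that order.*

*Consider the MOVM with the OVF (12) and any delays $\tau_i\in\mathcal T$. Let it start from uniform flow with velocity $1$ and headway $b'+L$. Let the leader slow monotonically to velocity $\varepsilon$ by time $T_0$, and keep that velocity. Then, for every $i\ge1$,*
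$$y_i(t)\le b-D\quad\text{and}\quad|\dot x_i(t)|\le Ce^{-\nu(t-5Li)}\qquad\text{whenever}\quad5Li\le t\le\frac{Di}{2\varepsilon}.$$
*In particular, at least $t/(10L)-1$ vehicles have zero optimal velocity at time $t$. If $b>4C/a$, all headways remain positive.*

### D. Discussion

Theorems 1 and 2 have several consequences for design.

1. **The threshold is exact.** Consider a common delay with $a\tau\le\alpha_*$, and the class of OVFs with slope at most $k$. If $k\le k_*$, no member overshoots. If $k>k_*$, some member produces a growing jam. By (7), $k_*\tau=\theta(1-\theta)/(2-\theta)\le3-2\sqrt2$. In this range of delays, a guarantee for the whole class therefore requires $a>2.68k$ and a time gap $1/k\ge(3+2\sqrt2)\tau$.

2. **String stability does not prevent the jam.** For $k_*<k\le a/2$, the example satisfies Lemma 3, and so it is far from any Hopf bifurcation. For $0.373a\le k\le a/2$, both conclusions hold for every choice of delays in $[0,\alpha_*/a]$.

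3. **The jam is macroscopic.** Every limit of the rescaled trajectories $x_{\lfloor n\xi\rfloor}(nt)/n$ has zero velocity in the wedge $5L\xi<t<\Theta\xi$. The first-order kinematic wave model obeys a maximum principle, and predicts a velocity of at least $\varepsilon$. For $\tau=0$, the constant $4$ in $a\ge4\sup V'$ is thus the smallest for which that prediction holds for every OVF.

4. **A longer delay can remove the jam.** Let $a=3k$. By (7), $k_*=k$ at $a\tau\approx0.394$. The same OVF (12) then produces a growing jam for all $a\tau\le0.39$, and never overshoots for $0.40\le a\tau\le0.46$.

5. **The condition in [1] must be replaced.** Section VI of [1] states that convergence is non-oscillatory if and only if
$$\tau<\frac1{mk}\ln\frac{-a(m+1)}{m^2k},\qquad m=-2-\sqrt2.$$
For $a=3k$, this reads $a\tau<0.418$, approximately. By the previous comment, it is neither sufficient nor necessary. Its derivation examines roots on the vertical line through a real root, which does not exclude non-real roots further to the right.

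## VII. The long-delay regime

For $a\tau\le\alpha_*$, the root test rules out overshoot. We now show that it fails to do so for every $a\tau\in(\alpha_*,\pi/2)$. Larger values need not be considered, since no uniform flow is then locally stable. We rescale time so that $\tau=1$.

### A. The boundary of the root test

A real number $-\rho$ is a root of (2) exactly when $k=\rho-\rho^2e^{-\rho}/a$. Since $a>\alpha_*$, the right side has a positive derivative. So there is exactly one real root, it is simple, and $\rho$ increases with $k$. With $\tilde a=ae^\rho$, we have
$$\Delta_k(\lambda-\rho)=(\lambda-\rho)^2+(\tilde a\lambda-\rho^2)e^{-\lambda}.\tag{22}$$
If (22) vanishes at $\lambda=j\omega\ne0$, then taking moduli gives
$$\omega^2=\tilde a^2-2\rho^2.\tag{23}$$

Such a zero does occur. For $0<\omega<\pi/2$, put
$$\rho=\omega\,\frac{\cos(\omega/2)-1/\sqrt2}{\sin(\omega/2)},\qquad \tilde a=\omega\,\frac{\sqrt2-\cos(\omega/2)}{\sin(\omega/2)}<\frac\pi2.$$
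Then $\sqrt2(j\omega-\rho)e^{j\omega/2}=j\omega-\tilde a$. Taking moduli gives (23), and squaring then shows that (22) vanishes at $j\omega$. As $\omega$ runs from $0$ to $\pi/2$, the quantity $\tilde ae^{-\rho}$ runs from $\alpha_*$ to $\pi/2$. It therefore takes our value of $a$.

For small $k$, the real root is strictly rightmost, because $\Delta_0=\lambda(\lambda+ae^{-\lambda})$ and $a<\pi/2$. Let $k_\circ$ be the first slope at which this fails. It is no larger than the slope just constructed, so $\tilde a<\pi/2$ at $k_\circ$. By continuity and (23), the rightmost roots at $k_\circ$ are $-\rho$ and one pair $-\rho\pm j\omega$, with $0<\omega<\pi/2$. From now on, $g$ and $E$ refer to $k_\circ$.

Let $Q=\lambda(\lambda^2+\omega^2)$. Let $h$ and $h_1$ be the trigonometric polynomials with Laplace transforms $(\lambda-\rho)^2/Q$ and $(\tilde a\lambda-\rho^2)/Q$. Since (22) vanishes at the zeros of $Q$, comparing residues gives $h(t)+h_1(t-1)=0$. Hence
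$$\Delta_{k_\circ}(\lambda-\rho)=Q(\lambda)H(\lambda),\qquad H(\lambda)=\int_0^1h(t)e^{-\lambda t}dt.$$
We also read off $h(1)=0$, $\dot h(0)=-2\rho$ and $\dot h(1)=-\tilde a$. The sinusoid $\dot h$ has frequency less than $\pi$, and it is negative at both ends of $[0,1]$. It is therefore negative throughout, and $h>0$ on $[0,1)$. Since $\omega<\pi/2$, we conclude that $0<|H(j\omega)|<H(0)$.

The residue expansion now gives $e^{\rho t}g(t)=\Gamma(t)+o(1)$, where $\Gamma$ is a positive constant plus a sinusoid of frequency $\omega$. The ratio of its amplitude to its mean is $H(0)/|H(j\omega)|>1$. Thus $\Gamma$ takes negative values. By integration, $e^{\rho t}E(t)$ is also a positive constant plus a sinusoid, up to $o(1)$.

### B. An overshoot by resonance

We first obtain an overshoot with a time-varying slope. Choose a continuous, non-zero function $\phi$ of period $2\pi/\omega$, with values in $[0,1/2]$. Let it be supported where $\Gamma(-t)\le-c$, for some $c>0$. Let $z$ vanish for $t<0$ and solve
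$$z=E+g*(\phi z).\tag{24}$$
We claim that $z$ takes a negative value, possibly after $\phi$ is set to zero beyond some finite time.

Suppose that $z\ge0$. If $\int_0^\infty\phi e^{\rho t}z$ were finite, then (24) and dominated convergence would show that $e^{\rho t}z$ approaches a positive constant plus a sinusoid. This limiting function is non-negative and has isolated zeros, which would make the integral infinite. So the integral diverges.

Now set $\phi=0$ after a time $S$. This leaves $z$ unchanged on $[0,S]$. Along $t=2\pi n/\omega$ with $n\to\infty$, equation (24) gives
$$\limsup e^{\rho t}z(t)\le\sup_{t\ge0}e^{\rho t}E(t)-c\int_0^S\phi(s)e^{\rho s}z(s)\,ds.$$
The right side is negative for large $S$, which proves the claim.

It remains to realize the time-varying slope by an OVF. Put $\gamma=k_\circ(1-\phi)$. By (6), equation (24) says that $z(0)=1$ and $\dot z=-K*(\gamma z)$ for $t>0$. Let $t'=\inf\{t:z(t)<0\}$. For $0\le t\le t'$, define
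$$y(t)=\bar y-\int_0^tz,\qquad V(y(t))=\bar v-\int_0^t\gamma z.$$
This determines $V$ on $[y(t'),\bar y]$, with difference quotients in $[k_\circ/2,k_\circ]$. Take $\bar y$ and $\bar v$ large. Extend $V$ to a positive, bounded, strictly increasing function with Lipschitz constant $k_\circ$.

Let the leader's velocity drop from $\bar v$ to $\bar v-1$ at time $0$. By (3), $y_1=y$ and $\dot x_1=\bar v-1+z$ on $[0,t']$. Since $K$ vanishes on $[0,1)$, the second identity remains valid until $t'+1$. Hence vehicle $1$ overshoots.

Finally, convolve $V$ with a narrow Gaussian. The result is smooth and satisfies $0<V'<k_\circ$ everywhere. The overshoot persists by continuous dependence. We have shown the following.

**Theorem 3.** *Let $\alpha_*<a\tau<\pi/2$. There is a smooth, strictly increasing OVF with two properties. At every headway, the rightmost root of (2) is real, simple and negative. Yet the first follower overshoots after a step decrease of the leader's velocity from a suitable uniform flow.*

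## VIII. Concluding remarks

For $a\tau\le\alpha_*$, we found the exact slope condition under which the non-linear MOVM, started from uniform flow, is free of overshoot. Beyond it, a rounded piecewise-linear OVF turns a slow leader into a standstill that spreads through the platoon at a positive rate. Neither local stability nor $L^2$ string stability excludes this. We also showed that $\alpha_*$ is the largest value of $a\tau$ for which the root test guarantees the absence of overshoot for every OVF.

### Avenues for further research

We have not determined the exact threshold for overshoot, or for growing jams, when $a\tau>\alpha_*$. Our jam also relies on an OVF that is flat at both ends. Whether a string stable platoon with the Bando or Underwood OVF can develop a growing plateau of slow vehicles remains open.

## References

[1] G.K. Kamath, K. Jagannathan and G. Raina, "The Modified Optimal Velocity Model: stability analyses and design guidelines," arXiv:1706.09706, 2017.

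[2] M. Bando, K. Hasebe, A. Nakayama, A. Shibata and Y. Sugiyama, "Dynamical model of traffic congestion and numerical simulation," *Physical Review E*, vol. 51, pp. 1035-1042, 1995.

[3] M. Bando, K. Hasebe, K. Nakanishi and A. Nakayama, "Analysis of optimal velocity model with explicit delay," *Physical Review E*, vol. 58, pp. 5429-5435, 1998.

[4] R. Herman, E.W. Montroll, R.B. Potts and R.W. Rothery, "Traffic dynamics: analysis of stability in car following," *Operations Research*, vol. 7, pp. 86-106, 1959.

[5] "Towards understanding the performance of IEEE 802.11p MAC in heterogeneous traffic conditions," arXiv:2306.16672, 2023.

[6] J. Lunze, "Adaptive cruise control with guaranteed collision avoidance," *IEEE Transactions on Intelligent Transportation Systems*, vol. 20, 2019.

[7] I. Boussaada, S.-I. Niculescu, A. El-Ati, R. Pérez-Ramos and K. Trabelsi, "Multiplicity-induced-dominancy in parametric second-order delay differential equations: analysis and application in control design," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 26, 2020.

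[8] S. Gulgonul, "Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point," arXiv:2606.15418, 2026.

[9] R.P. Agarwal, L. Berezansky, E. Braverman and A. Domoshnitsky, "Nonoscillation Theory of Functional Differential Equations with Applications," *Springer*, 2012.

[10] N. Forcadel and W. Salazar, "Homogenization of second order discrete model and application to traffic flow," *Differential and Integral Equations*, vol. 28, 2015.

[11] J. Firozaly, "Homogenization of a 1D pursuit law with delay and a counter-example," arXiv:1601.02507, 2016.

[12] G. Orosz and G. Stépán, "Subcritical Hopf bifurcations in a car-following model with reaction-time delay," *Proceedings of the Royal Society A*, vol. 462, pp. 2643-2670, 2006.

[13] K. Ikeda and T. Miyaji, "Rigorous construction of stop-and-go waves in the optimal velocity model via a difference-differential equation," arXiv:2605.15629, 2026.

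[14] P. Berg and A. Woods, "Traveling waves in an optimal velocity model of freeway traffic," *Physical Review E*, vol. 63, 036107, 2001.

[15] D. Jacobs, B. McKinney and M. Shearer, "Travelling wave solutions of the modified Korteweg-de Vries-Burgers equation," *Journal of Differential Equations*, vol. 116, pp. 448-467, 1995.

[16] J.K. Hale and S.M. Verduyn Lunel, "Introduction to Functional Differential Equations," *Springer-Verlag*, 1993.

[17] G. Orosz, "Connected cruise control: modelling, delay effects, and nonlinear behaviour," *Vehicle System Dynamics*, vol. 54, pp. 1147-1176, 2016.
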